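# Critical Observability for Petri Nets with Power-Law Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is critically observable if every observation determines whether the current state is critical. For labeled Petri nets, Masopust showed that this property is decidable, and as hard as non-reachability, if the set of critical markings is finite or co-finite, and that it is undecidable in general. We study how far the link to reachability extends. We fix a finite set $E$ of rational numbers greater than one, and call a marking critical if, for some $\alpha\in E$, the number of tokens in a place $y_\alpha$ exceeds the $\alpha$-th power of the number of tokens in a common place $x$. We show that (i) critical observability is decidable iff no element of $E$ is a sum of ones and other elements of $E$, (ii) reachability of a critical marking is decidable iff $E$ contains no integer, and (iii) reachability of a non-critical marking is always decidable. In particular, $E=\{3/2,5/2\}$ gives a fixed critical set on three places for which critical observability is undecidable, although reachability of the set and of its complement are both decidable.

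## I. Introduction

Many verification problems for discrete-event systems, such as diagnosability, detectability, and opacity, ask what a partial observation reveals about the state. *Critical observability* asks whether it always reveals a single bit, namely whether the state lies in a given critical set. The property was formulated by De Santis et al. [4] for switching systems and by Pola et al. [15] for networks of finite-state machines. Cong et al. [1] verify and enforce it for labeled Petri nets using basis markings.

Masopust [12] proved two results for unbounded nets. If the critical set is finite or co-finite, then critical observability is decidable and as hard as non-reachability. If the critical set is built from the reachability set of another input net, then it is undecidable. In the latter case, it is already undecidable whether a non-critical marking is reachable. This leaves the question whether reachability is the only obstacle. Is critical observability decidable whenever we can decide reachability of the critical set and of its complement?

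We show that it is not, and we locate the border exactly for one family of critical sets. A marking is critical if it violates one of the bounds $y_\alpha\le x^\alpha$, where $\alpha$ ranges over a fixed finite set $E$ of rationals greater than one. Such bounds compare several loads $y_\alpha$ with one resource $x$.

We prove that critical observability is undecidable if some exponent is a sum of ones and other exponents. This holds even for a fixed net with one unobservable transition, where the input is only the initial marking. For every other $E$, we prove that the problem is decidable. For example, it is decidable for $\{3/2\}$, for $\{5/2\}$, and for every finite set of rationals strictly between 1 and 2. It is undecidable for $\{2\}$, $\{3/2,5/2\}$, and $\{4/3,8/3\}$. We do not analyze the complexity of the decidable cases.

Reachability has a different border. Reachability of a critical marking is undecidable only if $E$ contains an integer, and reachability of a non-critical marking is always decidable. Hence the correspondence between critical observability and reachability fails already for a fixed union of two polynomial inequalities.

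The lower bound combines weak multiplication [5] with the zero tests by counting used in lower bounds for reachability [2], [3], [9]. The upper bound rests on a growth theorem for reachability sets. Leroux and Schnoebelen [11] showed that unbounded weakly computable functions grow at least linearly. Zuleger [17] showed that the longest run of a strongly connected vector addition system with states from a configuration of size $n$ has length $\Theta(n^k)$ for an integer $k$, or at least exponential length. We adapt his layers to runs with a prescribed target and with several budgets of different rational orders. We then show that two indistinguishable runs can cross a non-integer threshold simultaneously only if they are scaled copies of each other on that threshold. A dichotomy for fixed target sets of a different kind, concerning the complexity of semilinear targets with one counter, was obtained by Shakiba et al. [16].

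## II. Preliminaries and Definitions

We assume familiarity with Petri nets. A *labeled Petri net* $G$ is a Petri net with an initial marking $M_0$ in which each transition has a label from an alphabet or is unobservable. For a word $w$, let $R(G,w)$ be the set of markings reached from $M_0$ by firing sequences with observation $w$.

**Definition 1** ([12]). The net $G$ is *critically observable* with respect to a set $C$ of markings if no set $R(G,w)$ contains both a marking in $C$ and a marking outside $C$.

Throughout, $E$ is a finite nonempty set of rationals greater than one. Nets have distinct distinguished places $x$ and $y_\alpha$, for $\alpha\in E$, and any number of other places. For a set $F$ of numbers, $\langle F\rangle$ denotes the set of all nonempty finite sums, with repetitions allowed, of elements of $F\cup\{1\}$.

**Definition 2.** A marking $M$ *exceeds* $\alpha\in E$ if $M(y_\alpha)>M(x)^\alpha$. It is *critical* if it exceeds some $\alpha\in E$, and $C_E$ denotes the set of critical markings. The set $E$ is *independent* if $\alpha\notin\langle E\setminus\{\alpha\}\rangle$ for every $\alpha\in E$, and *dependent* otherwise.

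An independent set contains no integer.

A *vector addition system with states* (VASS) is a finite directed multigraph with an input state and an output state, in which every transition $t$ has an effect $\Delta t\in\mathbb Z^d$. We extend $\Delta$ linearly to paths and to vectors indexed by transitions, and write $\Delta_i$ for its $i$-th component. A *run* is a path together with a starting vector such that all counters stay nonnegative.

The *Parikh vector* of a path counts its transitions. A *circulation* is a nonnegative vector over transitions with equal inflow and outflow at each state. By Euler's theorem, an integer circulation with connected support is the Parikh vector of a cycle on any state of the support.

For $v\in\mathbb N^d$ and $\hat v\in(\mathbb N\cup\{\omega\})^d$, we write $v\sqsubseteq\hat v$ if they agree on the finite entries of $\hat v$. A *section* is the set of all $v\sqsubseteq\hat v$ with which a VASS can reach its output state from its input state and a given initial vector. The reachability set of a Petri net is a section: split each transition into a consuming and a producing step.

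## III. Critical Observability for Dependent Exponents

We first prove the lower bound. The net computes a product that can reach a threshold only if it faithfully simulates a halting computation.

**Theorem 3.** *If $E$ is dependent, then critical observability with respect to $C_E$ is undecidable. This holds even for a fixed net with one unobservable transition and pairwise distinct labels on the others, with the initial marking as the input. If $E$ contains an integer, then reachability of $C_E$ is undecidable as well.*

*Proof.* Write $\alpha=\beta_1+\dots+\beta_r$, where $\alpha\in E$ and $\beta_j\in\{1\}\cup E\setminus\{\alpha\}$. Then $r\ge2$. Let $y_1$ stand for $x$.

Fix a machine with two counters $c_1,c_2$, increments, decrements, and zero tests, for which it is undecidable whether it halts from $(k,0)$ [14]. We may assume that it empties its counters before halting.

The net has control places sharing one token, places $c_1,c_2,c_3,b_2,\dots,b_r$, and some auxiliary places. Every loop below can be left at any time. Initially, there are $k$ tokens in $y_{\beta_1}$, in $c_1$, and in each $b_j$ with $\beta_j=\beta_1$. The other non-control places are empty. The net works in four phases.

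1. For each $\beta\in\{1,\beta_1,\dots,\beta_r\}$, a loop adds a token to $y_\beta$, to each $b_j$ with $\beta_j=\beta$, and, if $\beta=\beta_1$, to $c_3$. These places $y_\beta$ never change afterwards. Let $a_j$ be the content of $y_{\beta_j}$. Then $b_j$ holds $a_j$ tokens, and $c_1,c_2,c_3$ together hold $a_1$ tokens.

2. The net puts at most $a_2\cdots a_r$ tokens into a place $z$, and it can put exactly that many. For $r=2$, take $z=b_2$. Otherwise, use $r-2$ weak multipliers. A weak multiplier of $b$ and $b'$ repeats the following: it removes a token from $b$, moves tokens from $b'$ to a fresh place while adding one output token per move, and moves tokens back.

3. The net simulates the machine. An increment of $c_i$ moves a token from $c_3$ to $c_i$, and a decrement moves one back. A zero test of $c_1$ consists of two *rounds*:
   - remove a token from $z$; loop moving tokens $c_2\to c_1$; loop moving tokens $c_3\to c_2$;
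   - remove a token from $z$; loop moving tokens $c_2\to c_3$; loop moving tokens $c_1\to c_2$.

   Every move in these four loops adds a token to $y_\alpha$. The test of $c_2$ is symmetric. In the halting state, the net performs any number of tests of $c_1$ and then puts the control token into a place $end$.

4. The only unobservable transition $u$ removes the token from $end$ and adds a token to $y_\alpha$.

A round makes at most $a_1$ moves, and there are at most $a_2\cdots a_r$ rounds. Hence $M(y_\alpha)\le a_1\cdots a_r$ before $u$ fires, and equality forces every round to make exactly $a_1$ moves. In a test of $c_1$, this means that $c_1$ is empty at the start and that all four loops are exhaustive. The contents of $(c_1,c_2,c_3)$ then change from $(0,g,g')$ to $(g,g',0)$ and back. Thus, equality at $end$ implies that the machine halts.

Each set $R(G,w)$ has at most one element, or has the form $\{M,M'\}$, where $M'$ arises from $M$ by $u$. If $M$ is critical, so is $M'$. Hence $G$ is not critically observable iff, for some such pair, $M$ is non-critical and $M'$ is critical. In that case $a_j\le M(x)^{\beta_j}$ for all $j$, and
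$$M(y_\alpha)\le a_1\cdots a_r\le M(x)^\alpha<M(y_\alpha)+1 .$$
The first two terms are integers and therefore equal, so the machine halts.

Conversely, assume that the machine halts. Let $D$ be a common denominator of $E$, and let $n$ be a large even $D$-th power. Fill each $y_\beta$ of Phase 1 to $n^\beta$ tokens, multiply exactly, and simulate the machine faithfully. The number $a_2\cdots a_r$ is even and large, so the remaining rounds can be spent in the halting state. We reach $end$ with $M(y_\alpha)=n^\alpha$. Then $M$ is non-critical and $M'$ is critical.

If $\alpha$ is an integer, take all $\beta_j=1$. Then every marking before $u$ is non-critical, and $C_E$ is reachable iff the machine halts. ∎

## IV. Growth of Reachability Sets

The net above multiplies budgets and thereby adds their exponents. We now show that this is the only way to obtain new exponents.

### A. Decomposition

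A *KLM sequence* is an expression
$$\xi=(\hat b_0V_0\hat e_0)\,a_1\,(\hat b_1V_1\hat e_1)\cdots a_k\,(\hat b_kV_k\hat e_k),$$
where the $V_j$ are VASSs, $\hat b_j,\hat e_j\in(\mathbb N\cup\{\omega\})^d$, and $a_j\in\mathbb Z^d$. A *solution* of $\xi$ consists of nonnegative integer vectors $(b_j,\varphi_j,e_j)_{0\le j\le k}$ such that
$$b_j\sqsubseteq\hat b_j,\qquad e_j\sqsubseteq\hat e_j,\qquad e_j=b_j+\Delta\varphi_j,\qquad b_j=e_{j-1}+a_j\ \ (j\ge1),$$
and $\varphi_j$ satisfies the flow equations of a path from the input to the output state of $V_j$. Its *output* is $e_k$. It is *realizable* if each $\varphi_j$ is the Parikh vector of such a path that is a run from $b_j$. *Homogeneous* solutions are defined in the same way, except that the $a_j$ and all finite entries of $\hat b_j,\hat e_j$ are replaced by zero, and each $\varphi_j$ is a circulation.

Let $S(\xi)$ be the set of outputs of realizable solutions, and let $\hat S(\xi)\supseteq S(\xi)$ be the set of outputs of all solutions. The latter is effectively definable in Presburger arithmetic. A coordinate $i$ is *free* if $\hat e_k(i)=\omega$. The other coordinates are constant on $\hat S(\xi)$.

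We use the decomposition of Mayr, Kosaraju, and Lambert [13], [6], [8] in the form given by Leroux and Schmitz.

**Theorem 4** ([10, Sec. 4]). *Given a section, one can compute finitely many KLM sequences $\xi$ such that the section is the union of the sets $S(\xi)$ and each $\xi$ has the following properties.*

- *(N1) The vector $\hat b_0$ is finite, each $V_j$ is strongly connected, and $\xi$ has a solution.*
- *(N2) Some homogeneous solution is positive on all transitions and all $\omega$-entries.*
- *(N3) In each $V_j$, every counter is rigid or pumpable. A rigid counter $i$ has finite $\hat b_j(i)$ and, started from this value, stays nonnegative on every path from the input state. There are cycles $up_j$ on the input state and $down_j$ on the output state such that, for every pumpable $i$:*
  - *if $\hat b_j(i)$ is finite, then $up_j$ increases $i$ and keeps it nonnegative when started from $\hat b_j(i)$;*
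  - *if $\hat e_j(i)$ is finite, then $down_j$ decreases $i$ and keeps it nonnegative when ending in $\hat e_j(i)$.*

We call such sequences *normal*. In the terminology of [10], (N2) follows from saturation and unboundedness by their Lemma 3.7, and (N3) restates rigidity and pumpability. Their decomposition preserves the initial vector and the sequences of effects, and hence the outputs. Normal sequences have realizable solutions, so emptiness of sections is decidable.

Fix a normal $\xi$, and write $S$ and $\hat S$ for its two sets. We merge its components into one VASS $W$ by identifying all input states into a single state, the *hub*. The counters of $W$ are the pairs $(j,i)$, and the transitions of $V_j$ act on the counters $(j,\cdot)$. Whenever $\hat e_j(i)=\omega$, we add a loop $t_{j,i}$ on the hub that decrements $(j,i)$ and, if $j<k$, increments $(j+1,i)$.

The loop $t_{k,i}$ is the *output transition* of the free coordinate $i$. For a path or circulation $z$ of $W$, let $out(z)\in\mathbb N^d$ count its output transitions, with zeros on the non-free coordinates. We assume that $W$ has a transition; otherwise $S=\hat S$ is a single vector and Theorem 8 below is trivial.

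By (N2), $\hat e_{j-1}$ and $\hat b_j$ have the same $\omega$-entries. Hence homogeneous solutions correspond exactly to integer circulations $z$ of $W$ with $\Delta z=0$, via $e_j(i)=z(t_{j,i})$.

We fix a multiple $h$ of the solution in (N2) that is large enough for the following two conditions. First, removing $up_j$ and $down_j$ from $\varphi_j^h$ leaves a positive circulation, which is the Parikh vector of a cycle $mid_j$ on the input state. Second, on the pumpable counters,
$$b_j^h+\Delta up_j\ge1\qquad\text{and}\qquad e_j^h-\Delta down_j\ge1 .\tag{1}$$
We also regard $h$ as a circulation of $W$. It is positive on all transitions.

**Lemma 5.** *(i) There is a computable $c_0$ such that, for every $s\in S$, some cycle $\pi$ on the hub has the following properties: $out(\pi)$ agrees with $s$ on the free coordinates, all prefixes of $\pi$ have effect at least $-c_0$ on every counter, and $\|\Delta\pi\|_\infty\le c_0$.*

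*(ii) For every $s\in\hat S$, there is $n_0$ with the following property. Let $\rho$ be a cycle on the hub with $\Delta\rho=0$ whose prefixes have effect at least $-\eta$ on every counter, where $\eta\ge0$. Then $s+out(\rho)+n\cdot out(h)\in S$ for all integers $n\ge\eta+n_0$.*

*Proof.* (i) Take a realizable solution with output $s$. For $j=0,\dots,k$, follow its run in $V_j$, return to the hub by a fixed path, and fire each $t_{j,i}$ exactly $e_j(i)$ times. The counter $(j,i)$ is first loaded to within a constant of $b_j(i)$. It then follows the true counter up to a constant, and it ends within a constant of zero.

(ii) Adding $h$ once only changes $n_0$. We may therefore assume that $s$ is the output of a solution $\sigma$ whose vectors $\varphi_j$ are positive. They are then Parikh vectors of paths $\pi_j$. Let $\rho_j$ be the subsequence of $\rho$ formed by the transitions of $V_j$, which is a cycle on the input state. We show that the solution $\sigma+\rho+nh$ is realized by the paths
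$$up_j^{\,n}\ \rho_j\ mid_j^{\,n}\ \pi_j\ down_j^{\,n}.$$

Rigid counters stay nonnegative by (N3). Let $i$ be pumpable. The constants below depend only on $\xi$ and $\sigma$.

If $\hat b_j(i)$ is finite, then $i$ stays nonnegative during $up_j^n$ by (N3). Otherwise, by (1), it moves linearly between two values that are at least $n$, and so it stays above $n-O(1)$. The same argument applies backwards to $down_j^n$.

At the start of $\rho_j$, the value of $i$ is at least $n+b_j^\rho(i)$. For a prefix $\rho'$ of $\rho_j$, the number $b_j^\rho(i)+\Delta_i\rho'$ is at least the effect of the corresponding prefix of $\rho$ on $(j,i)$. Hence the value stays at least $n-\eta$ during $\rho_j$.

Finally, by (1), the value is at least $n$ after $\rho_j$ and before $down_j^n$. It therefore stays above $n-O(1)$ during $mid_j^n\pi_j$. ∎

### B. Levels

Fix a set $K$ of coordinates and a rational *cap* $\kappa(i)\ge1$ for each $i\in K$. The elements of $\Gamma=\langle\kappa(K)\rangle$ are called *levels*. For a level $\ell$, let $\ell^+$ be the next level and, if $\ell>1$, let $\ell^-$ be the previous one. Notice that $\ell\le\ell^-+1$. Fix a common denominator $D$ of the caps, and call the positive $D$-th powers *admissible*.

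We define decreasing sets $T_\ell$ of transitions and $I_\ell$ of counters of $W$. Intuitively, they contain the transitions and counters that can reach order $n^\ell$ when each output $i\in K$ is limited to $n^{\kappa(i)}$. The sets $T_1$ and $I_1$ contain all transitions and all counters.

An *$\ell$-block* is the set of transitions of a connected component of $T_\ell$. The *degree* $\deg p$ of a counter $p$ is the largest $\ell$ with $p\in I_\ell$, or $\infty$ if there is no largest. For $\ell>1$, a circulation $u$ is *$\ell$-balanced* if
$$\Delta_p(u|_B)=0\quad\text{for all counters $p$ and $g$-blocks $B$ with $g>1$ and } g^-+\deg p<\ell .$$
Since $\Gamma$ is closed under addition, the last inequality means $g^-+\deg p\le\ell^-$. Thus $g\le\ell^-$ and $\deg p<\ell^-$, and the definition involves only sets with index at most $\ell^-$.

For $\ell>1$, let $Z_\ell$ be the cone of pairs $(u,v)$ of rational $\ell$-balanced circulations such that

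- $u$ and $v$ vanish outside $T_{\ell^-}$ and on the output transitions of all $i\in K$ with $\kappa(i)<\ell$, and
- $\Delta u\ge0$ and $\Delta u+\Delta v=0$.

Let $T_\ell$ be the union of the supports of $u+v$, and $I_\ell$ the union of the supports of $\Delta u$, over all $(u,v)\in Z_\ell$. The cones decrease with $\ell$, and hence so do these sets. They are computable by linear programming.

The cone $Z_\ell$ is closed under sums, and with $(u,v)$ it contains $(u+v,u+v)$. We can therefore compute an integer pair $(u_\ell,v_\ell)\in Z_\ell$ such that both $u_\ell$ and $v_\ell$ have support $T_\ell$ and $\Delta u_\ell$ has support $I_\ell$. Put $z_\ell=u_\ell+v_\ell$ and $z_1=h$. Every $z_\ell$ has support $T_\ell$ and effect zero.

In the next two lemmas, the constants hidden in $O(\cdot)$ are computable from $\xi$, the caps, and the level.

**Lemma 6.** *Let $n\ge1$, and let $\pi$ be a cycle as in Lemma 5(i) with $out(\pi)(i)\le n^{\kappa(i)}$ for all $i\in K$. For every level $\ell>1$, each transition outside $T_\ell$ occurs $O(n^{\ell^-})$ times in $\pi$, and each prefix of $\pi$ has effect of absolute value $O(n^{\ell^-})$ on each counter outside $I_\ell$.*

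*Proof.* We use induction on $\ell$. Split $\pi$ into a prefix and a suffix with Parikh vectors $u$ and $v$. We claim that $(u,v)$ satisfies every linear constraint defining $Z_\ell$ up to an error $O(n^{\ell^-})$.

The flow equations and the constraints on $\Delta u$ and $\Delta u+\Delta v$ hold up to a constant. Transitions outside $T_{\ell^-}$ are bounded by induction. The capped output transitions are bounded because $\kappa(i)<\ell$ implies $\kappa(i)\le\ell^-$.

Now consider a counter $p$ and a $g$-block $B$ with $g>1$ and $g^-+\deg p\le\ell^-$. By induction, $\pi$ contains $O(n^{g^-})$ transitions outside $T_g$. Between two of them it stays in one block. Hence the transitions of $B$ form $O(n^{g^-})$ contiguous factors of the prefix and of the suffix. Also by induction, each factor has effect of absolute value $O(n^{\deg p})$ on $p$. The total is $O(n^{\ell^-})$, which proves the claim.

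Write $Z_\ell=\{\zeta\mid A\zeta\ge0\}$. If a linear form $f$ is nonpositive on $Z_\ell$, then Farkas' lemma gives a computable $\mu\ge0$ with $f=-\mu^{\mathsf T}A$. By the claim, $f(u,v)\le O(n^{\ell^-})$. Apply this to $u(t)+v(t)$ for $t\notin T_\ell$, and to $\Delta_pu$ for $p\notin I_\ell$. Since also $\Delta_pu\ge-c_0$, the lemma follows. ∎

The matching lower bound nests cycles along the blocks.

**Lemma 7.** *Let $L>1$ be a level, $f\in\{u_L,v_L,z_L\}$, $N$ admissible, and $m$ an integer with $0\le m\le N^L$. There is a cycle $\rho_L(f,m)$ on the hub with Parikh vector*
$$\sum_{\ell<L}N^\ell z_\ell+mf$$
*such that each of its prefixes has effect $\theta\Delta f+\epsilon$, where $0\le\theta\le m$ and $|\epsilon(p)|=O(N^{\min(\deg p,\,L^-)})$ for every counter $p$.*

*Proof.* Fix a base state in each block, choosing the hub for the only 1-block $T_1$. For $\ell\le L$, an $\ell$-block $B$, and $0\le m\le N^{L-\ell}$, we construct a cycle $\tau_{\ell,B}(m)$ on the base state of $B$ with Parikh vector
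$$\sum_{\ell\le g<L}N^{g-\ell}z_g|_B+mf|_B.\tag{2}$$

For $\ell=L$, take the empty cycle if $m=0$, and an Euler cycle of $f|_B$ if $m=1$. For $\ell<L$, write $m$ as a sum of $N^{\ell^+-\ell}$ integers $m_1,m_2,\dots$ between $0$ and $N^{L-\ell^+}$. Take an Euler cycle of $z_\ell|_B$, which visits all states of $B$. For each $\ell^+$-block $B'\subseteq B$, insert
$$\tau_{\ell^+,B'}(m_1)\,\tau_{\ell^+,B'}(m_2)\cdots$$
at one visit of the base state of $B'$. The result has Parikh vector (2).

Let $p$ have finite degree, and consider an inserted cycle $\tau_{\ell^+,B'}(m')$. In its Parikh vector, every term of level $g>\ell+\deg p$ has effect zero on $p$, because $z_g$ is $g$-balanced and $f$ is $L$-balanced. The other terms have coefficients at most $N^{\ell+\deg p-\ell^+}$. Hence up to $N^{\ell^+-\ell}$ of these cycles together change $p$ by $O(N^{\deg p})$.

A prefix of $\tau_{\ell,B}(m)$ consists of a part of the Euler cycle, a bounded number of such groups, and a prefix of one further inserted cycle. By downward induction on $\ell$, it changes $p$ by $O(N^{\deg p})$.

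Moreover, $\tau_{1,T_1}(m)$ has length $O(N^{L-1})$, and $L-1\le L^-$. Its prefixes therefore change every counter $p$ by $O(N^{\min(\deg p,L^-)})$. Its total effect is exactly $m\Delta f$. Now write the given $m\le N^L$ as a sum of $N$ integers between $0$ and $N^{L-1}$, and concatenate the corresponding cycles $\tau_{1,T_1}$. ∎

We can now prove the growth theorem.

**Theorem 8.** *Given a normal KLM sequence, caps $\kappa$ on a set $K$, and a level $L>1$, one can compute an integer $c\ge1$ and vectors $w_\ell\in\mathbb N^d$, for the levels $\ell\le L$, with the following properties.*

*(a) $w_1(i)>0$ iff $i$ is free, and $w_\ell(i)=0$ if $i\in K$ and $\ell>\kappa(i)$.*

*(b) Let $n\ge1$, and let $s\in S$ satisfy $s(i)\le n^{\kappa(i)}$ for all $i\in K$. Then $s(i)\le cn^{L^-}$ for every coordinate $i$ with $w_L(i)=0$.*

*(c) For every $s\in\hat S$, every sufficiently large admissible $N$, and all integers $n\ge cN$ and $0\le m\le N^L$,*
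$$s+nw_1+\sum_{1<\ell<L}N^\ell w_\ell+mw_L\in S.\tag{3}$$

*Proof.* Let $c_1\ge1$ be an integer bounding the constants of Lemma 7 for all levels up to $L$. Form a cycle $\rho$ by concatenating

- the cycles $\rho_\ell(u_\ell,N^\ell)^{c_1}$ for $1<\ell<L$, in increasing order of $\ell$,
- the cycle $\rho_L(z_L,m)$, and
- the cycles $\rho_\ell(v_\ell,N^\ell)^{c_1}$ for $1<\ell<L$, in decreasing order of $\ell$.

Then $\Delta\rho=0$. A prefix of $\rho$ that ends in a part of level $\ell$ has effect
$$c_1\sum_{1<g<\ell}N^g\Delta u_g+\theta\Delta u_\ell+\epsilon,$$
where $\theta\ge0$ and $|\epsilon(p)|\le c_1N^{g_p}$ with $g_p=\min(\deg p,\ell^-)$. If $g_p>1$, then $\Delta_pu_{g_p}\ge1$, and the effect on $p$ is nonnegative. If $g_p=1$, it is at least $-c_1N$.

The Parikh vector of $\rho$ is $\sum_{\ell<L}k_\ell N^\ell z_\ell+mz_L$, with positive integers $k_\ell$ independent of $N$ and $m$. Put $w_1=out(h)$, $w_L=out(z_L)$, and $w_\ell=k_\ell\,out(z_\ell)$ for the other levels. Lemma 5(ii) gives (c) for every $c\ge c_1+k_1+1$.

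Property (a) holds by construction. If $w_L(i)=0$, then $i$ is constant or its output transition is outside $T_L$. Hence (b) follows from Lemmas 5(i) and 6, after increasing $c$. ∎

Taking $K=\emptyset$, $L=2$, and $m=0$, we obtain in particular that $s+nw_1\in S$ for every $s\in\hat S$ and all large $n$.

## V. Critical Observability for Independent Exponents

We begin with non-critical vectors. The first lemma does not need independence.

**Lemma 9.** *For every $E$, it is decidable whether a given section with distinguished coordinates $x$ and $y_\alpha$ contains a non-critical vector.*

*Proof.* Apply Theorem 4. If $x$ is free in one of the sequences, then $s+nw_1$ is non-critical for large $n$, because all exponents are greater than one. Otherwise, $x$ has a computable bound. Non-critical vectors then have only finitely many possible values on the distinguished coordinates. Fixing each of these values gives a section, whose emptiness is decidable. ∎

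### A. Pairs of Markings

The twin-plant construction [12, Lemma 9] yields a Petri net whose reachable markings are the pairs $(M,M')$ with $M,M'\in R(G,w)$ for some $w$. We denote the distinguished coordinates of the first copy by $x,y_\alpha$, and those of the second copy by $x',y'_\alpha$. A vector is *split* if it is critical in exactly one copy. Thus $G$ is critically observable iff the twin plant reaches no split vector.

Let $S=S(\xi)$ for a normal $\xi$ with two such copies of distinguished coordinates. We allow $x$ and $x'$ to be the same coordinate.

An exponent $\alpha$ is *coupled* if every $s\in S$ exceeds $\alpha$ in both copies or in neither. For $F\subseteq E$, let $S_F$ consist of the vectors of $S$ that exceed no element of $F$ in either copy. An exponent $\alpha$ is *$(F,H)$-harmless* if no $s\in S_F$ with $s(x)>H$ exceeds it in the first copy, and no $s\in S_F$ with $s(x')>H$ exceeds it in the second. This property is preserved when $F$ or $H$ grows.

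The following lemma is where independence is used.

**Lemma 10.** *Let $E$ be independent, let $x$ and $x'$ be free, and let $\gamma\in E$. Suppose we are given a set $F\subseteq E$ of coupled exponents smaller than $\gamma$ and a number $H$ such that all other exponents of $E$ smaller than $\gamma$ are $(F,H)$-harmless. Then one can effectively establish one of the following:*

1. *$\gamma$ is $(F,H')$-harmless for a computed $H'$;*
2. *$\gamma$ is coupled;*
3. *$S$ contains a split vector.*

*Proof.* Let $\Gamma=\langle F\rangle$. By independence, $\gamma\notin\Gamma$, so there is a level $L$ with $L^-<\gamma<L$. Apply Theorem 8 with the caps $\kappa(x)=1$ and $\kappa(y_\beta)=\beta$ for $\beta\in F$. Apply it a second time with the same caps on the primed coordinates instead.

Suppose that $w_L(y_\gamma)=0$ in the first application. By (b), $s(y_\gamma)\le c\,s(x)^{L^-}$ for all $s\in S_F$ with $s(x)\ge1$. This is at most $s(x)^\gamma$ once $s(x)$ exceeds a computable bound. If also $w_L(y'_\gamma)=0$ in the second application, we obtain outcome 1.

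Otherwise, by symmetry, assume that $w_L(y_\gamma)>0$ in the first application. From now on, we use only that application. Put
$$a=w_L(y_\gamma),\qquad a'=w_L(y'_\gamma),\qquad A=w_1(x),\qquad A'=w_1(x').$$
Then $a,A,A'\ge1$. Consider the condition
$$a'A^\gamma=a(A')^\gamma,\quad\text{and}\quad As(x')=A's(x),\ \ as(y'_\gamma)=a's(y_\gamma)\ \text{ for all }s\in\hat S.\tag{4}$$
It is decidable, because $\gamma$ is rational and $\hat S$ is Presburger-definable. If it holds, then $s(x')=\lambda s(x)$ and $s(y'_\gamma)=\lambda^\gamma s(y_\gamma)$ for $\lambda=A'/A$, which gives outcome 2. It remains to show that (4) holds whenever $S$ has no split vector, since its failure then gives outcome 3.

Assume that $S$ has no split vector, and fix $s\in\hat S$. Let $P=P(N,n,m)$ be the vector (3). Choose integers $c_2\ge c$ and $c_3$, independent of $s$, such that $c_2>w_\beta(y_\beta)$ for all $\beta\in F$ and $c_3>(3c_2A+1)^\gamma$. We let $N$ be admissible and large, and consider
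$$c_2N\le n\le3c_2N,\qquad 0\le m\le m^*:=\lfloor c_3N^\gamma\rfloor .$$
Since $\gamma<L$, all these vectors $P$ belong to $S$. Their entries are $O(N^\gamma)$, and $O(N^{L^-})$ if $m=0$. By (a), $P(x)=s(x)+An$. Both $P(x)$ and $P(x')$ are at least $c_2N$.

*Step 1: only $\gamma$ can be exceeded.* No $\beta>\gamma$ is exceeded in either copy, because the entries are $O(N^\gamma)$. For $\beta\in F$, property (a) gives
$$P(y_\beta)\le w_\beta(y_\beta)N^\beta+o(N^\beta)\le(c_2N)^\beta .$$
Thus $\beta$ is not exceeded in the first copy and, being coupled, not in the second. Hence $P\in S_F$. The remaining exponents below $\gamma$ are not exceeded because they are harmless. Since $P$ is not split,
$$P(y_\gamma)>P(x)^\gamma\iff P(y'_\gamma)>P(x')^\gamma .\tag{5}$$

*Step 2: both copies cross the threshold at the same $m$.* Both sides of (5) are false for $m=0$. The left side is true for $m=m^*$ by the choice of $c_3$, and hence so is the right side.

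If $w_\ell(x')>0$ for some $\ell>1$, then $P(x')/N\to\infty$ for $m=m^*$, and the right side would be false. Therefore $P(x')=s(x')+A'n$. This value does not depend on $m$, so $a'>0$.

Let $Y(n)$ and $Y'(n)$ be the entries of $P(N,n,0)$ at $y_\gamma$ and $y'_\gamma$. For fixed $N$, they are affine in $n$. The two sides of (5) say $m>\theta(n)$ and $m>\theta'(n)$, where
$$\theta(n)=\frac{(s(x)+An)^\gamma-Y(n)}{a},\qquad \theta'(n)=\frac{(s(x')+A'n)^\gamma-Y'(n)}{a'} .$$
Both numbers lie in $[0,m^*)$. Consequently,
$$\lfloor\theta(n)\rfloor=\lfloor\theta'(n)\rfloor\qquad\text{for }c_2N\le n\le3c_2N.\tag{6}$$

*Step 3: the powers cancel.* Consider
$$\Phi(n)=\frac{(s(x)+An)^\gamma}{a}-\frac{(s(x')+A'n)^\gamma}{a'}=\phi_0n^\gamma+\phi_1n^{\gamma-1}+O(n^{\gamma-2}),$$
where
$$\phi_0=\frac{A^\gamma}{a}-\frac{(A')^\gamma}{a'},\qquad \phi_1=\gamma\left(\frac{s(x)A^{\gamma-1}}{a}-\frac{s(x')(A')^{\gamma-1}}{a'}\right).$$
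By (6), $\Phi$ is within 1 of an affine function on the range of $n$. Hence $|\Phi(3n)-2\Phi(2n)+\Phi(n)|\le4$ for $n=c_2N$.

By strict convexity or concavity, $3^q-2\cdot2^q+1\ne0$ for every $q>0$ other than 1. Since $\gamma>1$ is not an integer, this applies to $q=\gamma$ and $q=\gamma-1$. Letting $N\to\infty$ gives first $\phi_0=0$ and then $\phi_1=0$. These are the first two equations of (4), and they imply that $\Phi$ is identically zero.

*Step 4: the offset is zero.* Define the linear form $\Lambda(v)=v(y'_\gamma)/a'-v(y_\gamma)/a$. By Step 3,
$$\delta:=\theta(n)-\theta'(n)=\Lambda(P(N,n,0)).$$
This is affine in $n$, with slope $\Lambda(w_1)$ independent of $N$. By (6), $|\delta|<1$ on arbitrarily long intervals, so the slope is zero. Thus $\delta$ does not depend on $n$, and it is an integer multiple of $1/(aa')$.

Up to an additive constant depending on $N$, the function $\theta(n)$ equals
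$$\psi(n)=\frac{(s(x)+An)^\gamma-n\,w_1(y_\gamma)}{a}.$$
The derivative $\psi^{(r)}$ of order $r=\lceil\gamma\rceil$ tends monotonically to zero, and $n|\psi^{(r)}(n)|\to\infty$. These two conditions imply that $(\psi(n))_n$ is uniformly distributed modulo one [7, Ch. 1, Thm. 3.5].

Every arc of length $1/(aa')$ modulo one contains one of finitely many fixed shorter arcs. Hence, for large $N$, the values $\theta(n)$ with $c_2N\le n\le3c_2N$ meet every such arc. If $\delta>0$, choose $n$ for which the fractional part of $\theta(n)$ is less than $1/(aa')$. If $\delta<0$, choose $n$ for which it is at least $1-1/(aa')$. Either choice contradicts (6), so $\delta=0$.

We have shown that $\Lambda(s)=-\Lambda(P(N,n,0)-s)$ for all large admissible $N$ and all $n$ in the range. The vector $P(N,n,0)-s$ does not depend on $s$. Using the same $N$ and $n$ for two elements of $\hat S$, we see that $\Lambda$ is constant on $\hat S$. The constant is zero, because $P(N,n,0)\in\hat S$ and $\delta=0$. This is the last equation of (4). ∎

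**Lemma 11.** *Let $E$ be independent and $\xi$ normal. One can either establish that $S(\xi)$ contains a split vector, or compute $H$ such that, in every split vector of $S(\xi)$, the coordinate $x$ or $x'$ of the critical copy is at most $H$.*

*Proof.* Suppose first that $x$ and $x'$ are both free. Starting with $F=\emptyset$ and $H=0$, apply Lemma 10 to the exponents in increasing order. Outcome 1 updates $H$ to $\max(H,H')$, outcome 2 adds $\gamma$ to $F$, and outcome 3 ends the procedure.

If outcome 3 never occurs, then at the end every exponent is in $F$ or is $(F,H)$-harmless. A split vector belongs to $S_F$, since otherwise both copies would be critical. Its critical copy therefore exceeds a harmless exponent, which gives the bound.

If neither $x$ nor $x'$ is free, let $H$ be the larger of their constant values.

Finally, suppose by symmetry that only $x$ is free. The second copy is critical in some $s\in S$ iff some $y'_\alpha$ is free or the constant values of the second copy are critical. We can check this condition. If it holds, then $s+nw_1$ is split for large $n$.

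Otherwise, the second copy is never critical. Append $|E|$ coordinates that are always zero, which preserves normality. Use them as the new coordinates $y'_\alpha$, and use $x$ as $x'$. The new second copy is never critical either, so the split vectors are the same, and the first case applies. ∎

### B. Results

We can now prove the main result.

**Theorem 12.** *Let $E$ be a finite nonempty set of rationals greater than one. Critical observability of labeled Petri nets with respect to $C_E$ is decidable iff $E$ is independent.*

*Proof.* The dependent case is Theorem 3. Let $E$ be independent. Apply Theorem 4 to the reachability set of the twin plant, and Lemma 11 to each resulting sequence. If a split vector is detected, then the net is not critically observable.

Otherwise, let $H$ be the largest of the computed bounds. The reachability set of the twin plant is invariant under exchanging the copies. Hence it contains a split vector iff, for some integer $b\le H$ and some $\alpha\in E$, it contains a vector $s$ such that $s(x)=b$, $s(y_\alpha)>b^\alpha$, and the second copy is non-critical.

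For each of these finitely many pairs $(b,\alpha)$, add to the VASS a transition to a new output state that subtracts $\lfloor b^\alpha\rfloor+1$ from $y_\alpha$. Take the section that fixes $x$ to $b$, and apply Lemma 9 to the second copy. ∎

The corresponding classification for reachability is as follows.

**Theorem 13.** *Let $E$ be a finite nonempty set of rationals greater than one. It is decidable whether a Petri net can reach a marking outside $C_E$. Reachability of a marking in $C_E$ is decidable iff $E$ contains no integer.*

*Proof.* The first claim is Lemma 9, and the undecidability is part of Theorem 3. Assume that $E$ contains no integer. Then every singleton $\{\alpha\}\subseteq E$ is independent, and $C_E$ is the union of the sets $C_{\{\alpha\}}$.

Make all transitions unobservable. Then $C_{\{\alpha\}}$ is reachable iff $M_0\in C_{\{\alpha\}}$ or the net is not critically observable with respect to $C_{\{\alpha\}}$. This is decidable by Theorem 12. ∎

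The two classifications differ exactly on the dependent sets without integers. Taking $E=\{3/2,5/2\}$ gives the following example.

**Corollary 14.** *Let $x,y,z$ be three distinguished places, and let*
$$C=\{M\mid M(y)^2>M(x)^3\ \text{ or }\ M(z)^2>M(x)^5\}.$$
*Reachability of $C$ and reachability of its complement are decidable for Petri nets. Critical observability is decidable with respect to each of the two inequalities alone. Critical observability with respect to $C$ is undecidable, even for a fixed net with one unobservable transition and the initial marking as the input.* ∎
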